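\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\HH}{(\mathbf{H})}

\title{Rates for two-component contamination mixtures:\\
a short proof through three translates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gadat, Kahn, Marteau and Maugis-Rabusseau determined, up to logarithms, how well
$(\lambda^\star,\mu^\star)$ can be estimated from a sample of density
$(1-\lambda^\star)\phi+\lambda^\star\phi(\cdot-\mu^\star)$, when $\phi$ is known and
both parameters may be small. We give a short proof of their theorem, for the same
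estimator and in every dimension. Their refined Cauchy--Schwarz inequality is replaced
by a lower bound on linear combinations of three translates of $\phi$, which follows
from one algebraic identity and Plancherel's theorem. The proof needs weaker
assumptions and improves the risk bound from $\log^2 n/n$ to $\log n/n$.
\end{abstract}

\noindent\textbf{AMS classification:} 62G05, 62G20.\\
\textbf{Keywords:} contamination mixture, $\LL^2$ contrast, inverse bound, rate of
convergence.

\section{Introduction}

The parameters of a finite mixture are harder to estimate than its density, because
the density hardly reacts to some changes of the parameters when a weight is small or
two components are close. The usual approach is to estimate the density first, and then
to prove an \emph{inverse bound}, which controls the error on the parameters by the
error on the density. Such bounds were obtained under strong identifiability conditions
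in \cite{Chen} and \cite{HK}, and by comparing moments of Gaussian mixtures in
\cite{WY} and \cite{DWYZ}. A recent survey is \cite{NW}.

This paper concerns the contamination mixture
\[
f^\star=(1-\lambda^\star)\phi+\lambda^\star\phi(\cdot-\mu^\star),
\]
where $\phi$ is a known density on $\RR^d$ and $\mu^\star\in[-M,M]^d$. Gadat, Kahn,
Marteau and Maugis-Rabusseau \cite{GKMM}, inspired by \cite{BTWB}, minimize an $\LL^2$
contrast over a grid. Their main result (Theorems 3.1 and 3.2 there) is that the
minimizer satisfies
\begin{equation}\label{eq:old}
\EE\big[(\lambda^\star)^2\|\mu^\star\|^2\|\hat\mu_n-\mu^\star\|^2\big]
\le C\frac{\log^2n}{n},
\qquad
\EE\big[\|\mu^\star\|^4(\hat\lambda_n-\lambda^\star)^2\big]\le C\frac{\log^2n}{n}.
\end{equation}
The first bound is uniform in the parameters. The second is stated in their Theorem 3.2
for $\lambda^\star\le\bar\lambda<1$ and
$\lambda^\star\|\mu^\star\|^2\ge\ell_n/\sqrt n$, where $\ell_n/\log n\to\infty$.

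The difficult step in \cite{GKMM} is the inverse bound. It is derived from a refined
Cauchy--Schwarz inequality, whose proof divides $\RR^d\times\RR^d$ into several regions
and combines third-order expansions, limits at infinity and compactness arguments.
Do, Nguyen, Nguyen and Ho \cite[Theorem 3.5]{DNNH} later proved an analogue in total
variation and applied it to maximum likelihood. Their result goes beyond location
families, but it requires second-order identifiability and regularity of the second
derivatives of the kernel.

We observe that the whole inverse bound is a single inequality. For any
square-integrable density $\phi$, any real weights $w_j$ and any points
$x_j\in[-M,M]^d$,
\begin{equation}\label{eq:three}
|w_1|\,\|x_1-x_2\|\,\|x_1-x_3\|
\le K\Big\|\sum_{j=1}^3w_j\,\phi(\cdot-x_j)\Big\|_2 .
\end{equation}
The difference of two contamination mixtures involves three translates of $\phi$, and
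the three choices of $x_1$ give all the estimates that are needed. The proof of
\eqref{eq:three} takes a few lines. It uses no derivative of $\phi$, and it treats
close and distant points alike. Bernstein's inequality and a union bound then give
\eqref{eq:old}, with $\log n$ in place of $\log^2n$.

The device behind \eqref{eq:three} is classical and goes back to Prony's method: one
isolates an atom with a polynomial that vanishes at the other atoms. We use the
trigonometric form that serves to bound singular values of Vandermonde matrices in
\cite{LiLiao} and \cite[Lemma 3.2]{KN}. Interpolation polynomials play a similar role
for Gaussian mixtures in \cite{WY} and \cite{NLRH}. Our contribution is to see that
this device, applied at low frequencies, settles the problem of \cite{GKMM} for a
general $\phi$.

Section~\ref{s:density} defines the estimator and states an oracle inequality.
Section~\ref{s:rates} states the main theorem, and Section~\ref{s:lower} the lower
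bounds. Section~\ref{s:discussion} draws further consequences of \eqref{eq:three},
including the Wasserstein inequality of \cite{GKMM}. The main theorem is proved in
Section~\ref{s:proofs}. The complementary results are proved in Section~\ref{s:W} and
Appendix~\ref{s:lowerproof}. No result of \cite{GKMM} is used.

\medskip\noindent\textbf{Notation.}
We write $x\cdot y$ and $\|x\|$ for the Euclidean product and norm, and $\|h\|_p$ for
the norm of $\LL^p(\RR^d)$. We set $\phi_\mu=\phi(\cdot-\mu)$ and $Q=[-M,M]^d$. The
Fourier transform is $\cF h(t)=\int e^{it\cdot x}h(x)\,dx$, so that Plancherel's theorem
reads $\|\cF h\|_2=(2\pi)^{d/2}\|h\|_2$.

\section{Preliminaries on density estimation}\label{s:density}

\subsection{Model and estimator}

For $\theta=(\lambda,\mu)\in[0,1]\times\RR^d$, let
$f_\theta=(1-\lambda)\phi+\lambda\phi_\mu$. The observations $X_1,\dots,X_n$ are
independent with density $f^\star=f_{\theta^\star}$. Given a finite non-empty set $\cM$
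of parameters, the estimator $\hat\theta_n=(\hat\lambda_n,\hat\mu_n)$ of \cite{GKMM}
minimizes
\[
\gamma_n(\theta)=\|f_\theta\|_2^2-\frac2n\sum_{i=1}^nf_\theta(X_i)
\]
over $\cM$. Ties are broken by any fixed rule, and $\hat f_n=f_{\hat\theta_n}$.

\subsection{An oracle inequality in deviation}

\begin{theo}\label{th:oracle}
Assume that $\phi\le B$, and let $D_0=\min_{\theta\in\cM}\|f_\theta-f^\star\|_2$.
For all $\alpha\in(0,1)$ and $u>0$,
\[
\PP\left(\|\hat f_n-f^\star\|_2^2\ge\frac{D_0^2}{1-\alpha}
+\frac{35B}{\alpha n}\big(\log|\cM|+u\big)\right)\le e^{-u}.
\]
\end{theo}

The proof, in Section~\ref{s:oracleproof}, is the standard argument for minimum contrast
estimation over a finite set. Integrating in $u$ gives
\begin{equation}\label{eq:mean}
\EE\|\hat f_n-f^\star\|_2^2\le\frac{D_0^2}{1-\alpha}
+\frac{35B}{\alpha n}\big(\log|\cM|+1\big),
\end{equation}
which is the oracle inequality of \cite[Theorem 2.1]{GKMM} with one logarithm fewer.

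\section{Recovering the parameters}\label{s:rates}

\subsection{Assumption on the baseline density}

\paragraph{Assumption $\HH$.} \emph{There are constants $B$ and $L$ such that
$\phi\le B$ and $\|\phi-\phi_\mu\|_2\le L\|\mu\|$ for all $\mu\in Q$.}

\medskip
In \cite{GKMM}, the density belongs to $\mathcal C^3\cap\LL^2$ and satisfies
\begin{equation}\label{eq:lip}
|\phi(x)-\phi_\mu(x)|\le\|\mu\|\,g(x)\qquad(x\in\RR^d,\ \mu\in Q),
\end{equation}
with $g\in\LL^2$ and $\int g^2/\phi<\infty$. Condition \eqref{eq:lip} with $g\in\LL^2$
already implies $\HH$. Indeed, one can take $L=\|g\|_2$, and averaging the inequality
$\phi(y)\le\phi(y+\mu)+\sqrt dM\,g(y+\mu)$ over $\mu\in Q$ gives
$\phi(y)\le(2M)^{-d}+\sqrt dM(2M)^{-d/2}\|g\|_2$.

\subsection{An inequality for three translates}

\begin{lemma}\label{lem:three}
Let $\phi\in\LL^2(\RR^d)$ be a probability density. There is a constant
$K=K(\phi,M,d)$ such that \eqref{eq:three} holds for all $w_1,w_2,w_3\in\RR$ and all
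$x_1,x_2,x_3\in Q$.
\end{lemma}

The proof is in Section~\ref{s:threeproof}. For $\theta,\theta'\in[0,1]\times Q$ we have
\[
f_\theta-f_{\theta'}=\lambda\phi_\mu-\lambda'\phi_{\mu'}+(\lambda'-\lambda)\phi_0 .
\]
Letting each of these three terms come first in the lemma, we obtain the inverse bound
\begin{equation}\label{eq:inverse}
\max\Big\{\lambda\|\mu\|\|\mu-\mu'\|,\ \ \lambda'\|\mu'\|\|\mu-\mu'\|,\ \
|\lambda-\lambda'|\|\mu\|\|\mu'\|\Big\}\le K\|f_\theta-f_{\theta'}\|_2 .
\end{equation}

\subsection{Rates of convergence}

From now on $\cM$ is the grid of \cite{GKMM},
\[
\cM_n=\Big\{n^{-1/2}(k_0,k_1,\dots,k_d):\ k\in\mathbb Z^{d+1},\ \
1\le k_0\le\sqrt n,\ \ 1\le|k_j|\le M\sqrt n\ \text{ for }j\ge1\Big\}.
\]
We take $n\ge\max(2,M^{-2})$, so that $\log n>0$ and the grid is not empty.

\begin{theo}\label{th:main}
Under $\HH$, there are constants $C$ and $C_\ast$, depending only on $\phi$, $M$ and
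$d$, such that the following holds for all such $n$ and all
$\theta^\star\in[0,1]\times Q$.
\begin{itemize}
\item[(i)] We have
\[
\EE\big[(\lambda^\star)^2\|\mu^\star\|^2\|\hat\mu_n-\mu^\star\|^2\big]
\le C\frac{\log n}{n}.
\]
\item[(ii)] If $\lambda^\star\|\mu^\star\|^2\ge C_\ast\sqrt{\log n/n}$, then
\[
\EE\big[\|\mu^\star\|^4(\hat\lambda_n-\lambda^\star)^2\big]\le C\frac{\log n}{n}.
\]
\end{itemize}
\end{theo}

The proof is in Section~\ref{s:mainproof}. Item (i) implies
\cite[Theorem 3.1]{GKMM}. Item (ii) implies \cite[Theorem 3.2]{GKMM}: if
$\ell_n/\log n\to\infty$, then $\ell_n\ge C_\ast\sqrt{\log n}$ for all but finitely many
$n$. The remaining values of $n$ only affect the constant, since the loss is at most
$d^2M^4$.

\section{Lower bounds}\label{s:lower}

The lower bounds of \cite{GKMM} assert that, for some admissible $\phi$, no estimator
has risk of smaller order than $1/n$. We keep their idea of comparing two mixtures with
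the same mean. One such pair serves for both parameters, and for both small and large
shifts.

\begin{theo}\label{th:lower}
Let $\phi$ be the standard Gaussian density and let $c,R>0$. There is
$\kappa=\kappa(c,R)>0$ with the following property. Suppose that
$\theta=(\lambda,\mu)$ satisfies $\lambda\le1/2$, $\|\mu\|\le R$ and
$\lambda\|\mu\|^2\ge c/\sqrt n$. Then there is $s\in(1,2]$ such that, with
$\theta'=(\lambda/s,s\mu)$, every estimator $(\tilde\lambda,\tilde\mu)$ satisfies
\[
\max_{\theta^\star\in\{\theta,\theta'\}}
\EE\big[(\lambda^\star)^2\|\mu^\star\|^2\|\tilde\mu-\mu^\star\|^2\big]\ge\frac\kappa n,
\qquad
\max_{\theta^\star\in\{\theta,\theta'\}}
\EE\big[\|\mu^\star\|^4(\tilde\lambda-\lambda^\star)^2\big]\ge\frac\kappa n .
\]
\end{theo}

The proof is in Appendix~\ref{s:lowerproof}, where we also deduce
\cite[Theorems 4.1 and 4.2]{GKMM}. In particular, the risk bounds of
Theorem~\ref{th:main} cannot be improved in general by more than the factor $\log n$.

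\section{Discussion}\label{s:discussion}

\subsection{Relation to earlier inequalities}

Lemma~\ref{lem:three} explains the refined Cauchy--Schwarz inequality of
\cite[Appendix B]{GKMM}. Assume $\HH$, and let $a,b\ne0$ with $a,a+b\in Q$. Put
$U=\phi-\phi_a$ and $V=\phi_{a+b}-\phi_a$. For every real $s$, the lemma with $x_1=0$
gives
\[
\|U-sV\|_2\ge\frac{\|a\|\,\|a+b\|}{K}
\ge\|U\|_2\,\frac{\|\phi-\phi_{a+b}\|_2}{KL^2}.
\]
This is a lower bound on the sine of the angle between $U$ and $V$. Since
$|\cos|\le1-\frac12\sin^2$, it yields
\[
|\langle U,V\rangle|\le\|U\|_2\|V\|_2
\Big(1-\frac{\|\phi-\phi_{a+b}\|_2^2}{2K^2L^4}\Big).
\]
In \cite{GKMM} this inequality is stated for all shifts, but it is applied only to
shifts in $Q$.

The proof of the lemma also works in total variation, for a completely arbitrary density
$\phi$. Take $t=0$ in \eqref{eq:identity} below, and use $|F|\le2\|h\|_1$ on
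$\mathbb B_{3r}$. Then \eqref{eq:three} and \eqref{eq:inverse} hold with the $\LL^1$ norm
and $K=2\pi^2/r^2$. For location families, this gives the type of bound studied in
\cite{DNNH} with no regularity assumption.

\subsection{The Wasserstein distance}

Let $G_\theta=(1-\lambda)\delta_0+\lambda\delta_\mu$. Recall that $W_2^2(G,G')$ is the
infimum of $\EE\|Y-Y'\|^2$ over all couplings of $Y\sim G$ and $Y'\sim G'$. The next
result is \cite[Theorem 5.1]{GKMM} without its smoothness assumptions.

\begin{theo}\label{th:W}
For every probability density $\phi\in\LL^2(\RR^d)$ and all
$\theta,\theta'\in[0,1]\times Q$,
\[
W_2^2(G_\theta,G_{\theta'})\le3K\|f_\theta-f_{\theta'}\|_2 .
\]
\end{theo}

Under $\HH$, this and \eqref{eq:Z} below give
$\EE\,W_2^4(G_{\hat\theta_n},G_{\theta^\star})\le C\log n/n$.

\section{Proofs of the upper bounds}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:oracle}}\label{s:oracleproof}

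We use Bernstein's inequality \cite[Section 2.8]{BLM}: if $Y_1,\dots,Y_n$ are i.i.d.\
and centered, with $|Y_i|\le b$ and $\EE Y_i^2\le v$, then their average satisfies
\[
\PP(\bar Y\ge s)\le\exp\Big(-\frac{ns^2}{2v+2bs/3}\Big)\qquad(s>0).
\]
Let $\theta_0\in\cM$ attain $D_0$, and put $z=35B(\log|\cM|+u)/(\alpha n)$. Fix
$\theta\in\cM$ such that $D=\|f_\theta-f^\star\|_2$ satisfies
$D^2\ge D_0^2/(1-\alpha)+z$. Then $\Delta=D^2-D_0^2$ is at least $\alpha D^2$ and at
least $z$.

Set $h=f_\theta-f_{\theta_0}$ and $Y_i=h(X_i)-\EE h(X_i)$. All the mixture densities take
values in $[0,B]$, so
\[
|Y_i|\le2B,\qquad
\EE Y_i^2\le B\|h\|_2^2\le4BD^2\le4B\Delta/\alpha .
\]
Expanding the squares gives $\gamma_n(\theta)-\gamma_n(\theta_0)=\Delta-2\bar Y$. Hence
\[
\PP(\hat\theta_n=\theta)\le\PP(\bar Y\ge\Delta/2)
\le\exp\Big(-\frac{n\Delta}{32B/\alpha+8B/3}\Big)
\le\exp\Big(-\frac{\alpha nz}{35B}\Big)=\frac{e^{-u}}{|\cM|}.
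\]
Summing over these $\theta$ proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:three}}\label{s:threeproof}

Let $\mathbb B_r$ be the ball of radius $r$ centered at $0$. Since $\cF\phi$ is
continuous and $\cF\phi(0)=1$, we can fix $0<r\le\pi/(2\sqrt dM)$ such that
$|\cF\phi|\ge1/2$ on $\mathbb B_{3r}$. Put
\[
h=\sum_{j=1}^3w_j\phi_{x_j},\qquad F(t)=\sum_{j=1}^3w_je^{it\cdot x_j}.
\]
Then $\cF h=F\,\cF\phi$, and Plancherel's theorem gives
$\|F\|_{\LL^2(\mathbb B_{3r})}\le2(2\pi)^{d/2}\|h\|_2$.

Choose vectors $\xi,\eta$ of length $r$ with $\xi\cdot(x_1-x_2)=r\|x_1-x_2\|$ and
$\eta\cdot(x_1-x_3)=r\|x_1-x_3\|$. Both numbers lie in $[0,\pi]$. Let
$a=e^{i\xi\cdot x_2}$ and $b=e^{i\eta\cdot x_3}$. The function
\[
P(x)=(e^{i\xi\cdot x}-a)(e^{i\eta\cdot x}-b)
\]
vanishes at $x_2$ and $x_3$. Expanding $\sum_jw_je^{it\cdot x_j}P(x_j)$ therefore gives,
for every $t$,
\begin{equation}\label{eq:identity}
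w_1e^{it\cdot x_1}P(x_1)=F(t+\xi+\eta)-bF(t+\xi)-aF(t+\eta)+abF(t).
\end{equation}
Taking the norm of both sides in $\LL^2(\mathbb B_r)$, we get
\[
|w_1|\,|P(x_1)|\,\mathrm{vol}(\mathbb B_r)^{1/2}
\le4\|F\|_{\LL^2(\mathbb B_{3r})}\le8(2\pi)^{d/2}\|h\|_2 .
\]
Finally, $|e^{is}-1|\ge2s/\pi$ on $[0,\pi]$, so
$|P(x_1)|\ge(2r/\pi)^2\|x_1-x_2\|\|x_1-x_3\|$. This proves \eqref{eq:three} with
$K=2\pi^2(2\pi)^{d/2}r^{-2}\,\mathrm{vol}(\mathbb B_r)^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{s:mainproof}

Some $\theta\in\cM_n$ is within $n^{-1/2}\le M$ of $\theta^\star$ in every coordinate.
Since
\[
f_\theta-f^\star=(\lambda-\lambda^\star)(\phi_\mu-\phi)
+\lambda^\star(\phi_\mu-\phi_{\mu^\star}),
\]
Assumption $\HH$ gives $D_0\le\sqrt d\,L(M+1)/\sqrt n$. Also
$|\cM_n|\le\sqrt n\,(2M\sqrt n)^d$. Put $Z=K\|\hat f_n-f^\star\|_2$. By \eqref{eq:mean}
and Theorem~\ref{th:oracle}, with $\alpha=1/2$ and $u=\log n$, there is
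$A=A(\phi,M,d)>0$ such that
\begin{equation}\label{eq:Z}
\EE Z^2\le\varepsilon_n^2\quad\text{and}\quad\PP(Z\ge\varepsilon_n)\le\frac1n,
\qquad\text{where }\varepsilon_n=A\sqrt{\log n/n}.
\end{equation}
By \eqref{eq:inverse},
\begin{equation}\label{eq:two}
\lambda^\star\|\mu^\star\|\|\hat\mu_n-\mu^\star\|\le Z,
\qquad
|\hat\lambda_n-\lambda^\star|\,\|\mu^\star\|\|\hat\mu_n\|\le Z .
\end{equation}
The first of these inequalities proves (i).

For (ii), take $C_\ast=2A$, so that $\lambda^\star\|\mu^\star\|^2\ge2\varepsilon_n$. On
the event $\{Z<\varepsilon_n\}$, the first inequality in \eqref{eq:two} gives
$\|\hat\mu_n-\mu^\star\|\le\|\mu^\star\|/2$, hence $\|\hat\mu_n\|\ge\|\mu^\star\|/2$. The
second then gives $\|\mu^\star\|^2|\hat\lambda_n-\lambda^\star|\le2\varepsilon_n$.
Outside this event the loss is at most $d^2M^4$. The risk is therefore at most
$4\varepsilon_n^2+d^2M^4/n$. \qed

\section{Proof of the Wasserstein inequality}\label{s:W}

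By symmetry, assume that $\lambda\le\lambda'$. Transport $G_\theta$ to $G_{\theta'}$ by
moving mass $\lambda$ from $\mu$ to $\mu'$ and mass $\lambda'-\lambda$ from $0$ to
$\mu'$. With $\rho=\|\mu-\mu'\|$, the triangle inequality gives
\begin{align*}
W_2^2(G_\theta,G_{\theta'})
&\le\lambda\rho^2+(\lambda'-\lambda)\|\mu'\|^2\\
&\le\lambda\rho\,(\|\mu\|+\|\mu'\|)+(\lambda'-\lambda)\|\mu'\|(\|\mu\|+\rho)\\
&=\lambda\|\mu\|\rho+\lambda'\|\mu'\|\rho+(\lambda'-\lambda)\|\mu\|\|\mu'\| .
\end{align*}
These are the three terms in \eqref{eq:inverse}, and Theorem~\ref{th:W} follows. \qed

\appendix
\section{Proofs of the lower bounds}\label{s:lowerproof}

\subsection{Proof of Theorem \ref{th:lower}}

Let $\varepsilon=\min(c,e^{-2R^2}/4)$, $t=\varepsilon/(\sqrt n\,\lambda\|\mu\|^2)\in(0,1]$
and $s=1+t$. We have $f_\theta\ge\phi/2$ and
$f_{\theta'}-f_\theta=\lambda[s^{-1}(\phi_{s\mu}-\phi)-(\phi_\mu-\phi)]$. The Gaussian
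identity $\int(\phi_a-\phi)(\phi_b-\phi)/\phi=e^{a\cdot b}-1$ gives
\[
\chi^2:=\int\frac{(f_{\theta'}-f_\theta)^2}{f_\theta}
\le2\lambda^2\sum_{k\ge2}\frac{(s^{k-1}-1)^2\|\mu\|^{2k}}{k!}
\le4e^{4R^2}\lambda^2t^2\|\mu\|^4\le\frac1{4n}.
\]
Here we used $s^{k-1}-1\le2^{k-1}t$ and $k!\ge2(k-2)!$.

Let $p$ and $q$ be the densities of the sample under $\theta$ and $\theta'$. By the
Cauchy--Schwarz inequality, $\|p-q\|_1^2\le(1+\chi^2)^n-1\le1$, so
$\int\min(p,q)\ge1/2$. For any statistic $T$ and any points $a,a'$, it follows that
\[
\max\big\{\EE_\theta\|T-a\|^2,\ \EE_{\theta'}\|T-a'\|^2\big\}
\ge\frac12\int\big(\|T-a\|^2+\|T-a'\|^2\big)\min(p,q)\ge\frac{\|a-a'\|^2}{8}.
\]
Apply this to $T=\tilde\mu$ and to $T=\tilde\lambda$. Neither of the weights
$\lambda\|\mu\|$ and $\|\mu\|^2$ decreases from $\theta$ to $\theta'$, and
\[
\lambda\|\mu\|\,\|s\mu-\mu\|=\frac{\varepsilon}{\sqrt n},
\qquad
\|\mu\|^2\Big(\lambda-\frac\lambda s\Big)\ge\frac{\varepsilon}{2\sqrt n}.
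\]
The theorem follows with $\kappa=\varepsilon^2/32$. \qed

\subsection{Strong and weak contamination}

The Gaussian density satisfies all the assumptions of \cite{GKMM}. It is smooth, it has
$\int(\partial_j^2\phi)^2/\phi=2$, and \eqref{eq:lip} holds with
$g(x)=(\|x\|+\sqrt dM)e^{\sqrt dM\|x\|}\phi(x)$, for which $\int g^2/\phi<\infty$.

Let $m,c>0$ with $c<m^2\sqrt n$. Apply Theorem~\ref{th:lower} with $\lambda=1/2$ and
$\|\mu\|=R=2m$. Both $\theta$ and $\theta'$ lie in the set
$\{\lambda\|\mu\|^2\ge c/\sqrt n\}$, so the two minimax risks over this set are at least
$\kappa/n$. With $m=1$, this is \cite[Theorem 4.2]{GKMM}.

Both shifts have norm in $[2m,4m]$. We may therefore add the constraint $\|\mu\|\ge m$
and remove the powers of $\|\mu^\star\|$ from the two losses, at the cost of a factor
depending on $m$. This is \cite[Theorem 4.1]{GKMM}.

\end{document}
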